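# ON STEEPEST DESCENT WITH A RANDOM RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We take up the descent method of Goldstein [1] for the equation $\nabla f(x)=v$, where $f$ need not be convex and $v$ is random. Let $f$ have a bounded, Lipschitz continuous second derivative on $E_n$, let $v$ be centered Gaussian with covariance $s^2I$, and let the expected initial gap $\Delta$ of $f-2[v,\cdot]$ be finite. Suppose the right-hand side is led to $v$ along a suitable random path while the method runs. Then, with probability at least $1-p$, the iterates converge to a nondegenerate local minimizer of $f-[v,\cdot]$. They come within $\epsilon$ of it in a number of steps polynomial in the derivative bounds, $\Delta$, $1/s$, $1/p$ and $\log(1/\epsilon)$.

If the right-hand side is held at $v$, the number of steps can be exponential in $n$ even when all these quantities are polynomial in $n$. We also give a form of the first result for Hilbert space, under a condition on the covariance, and apply it to fixed points of gradient operators. Finally, for every distribution of $v$ on an infinite dimensional separable Hilbert space, we construct a compact Lipschitz gradient operator for which the unmodified method almost surely fails to converge.

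---

Let $H$ be a real separable Hilbert space with inner product $[\cdot,\cdot]$, let $x_0\in H$, and let $f$ be a functional on $H$ whose gradient has Lipschitz constant $L\ge1$. For $w\in H$ write $f_w(x)=f(x)-[w,x]$. Fix $\sigma\in(0,1/2]$. A *step* for $F=f_w$ replaces $x$ by $x^+=x-\rho\nabla F(x)$, where $\rho$ is a Borel function of $x$ and $w$ such that

$$F(x)-F(x^+)\ge\sigma\rho\|\nabla F(x)\|^2,\qquad 2\sigma/L\le\rho\le1.\tag{1}$$

The decrease is always at least $(1-L\rho/2)\rho\|\nabla F(x)\|^2$, so $\rho=1/L$ will do. So will the rule of [1]. That rule accepts $\rho=1$ if the first inequality holds, and otherwise takes $\rho<1$ with a decrease between $\sigma\rho\|\nabla F(x)\|^2$ and $(1-\sigma)\rho\|\nabla F(x)\|^2$. Repeating steps for one fixed $F$ is the *ordinary method*.

By Theorem 1(b) of [1], the ordinary method converges if the level set is compact and contains finitely many zeros of $\nabla F$. Compactness alone is not enough [2], [3]. In $E_n$, Sard's theorem supplies the finiteness for smooth $f$ and almost every right-hand side, but it gives no estimate of the work. We shall obtain one by letting the right-hand side move.

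Let $v$ be a centered Gaussian vector in $H$, and assume that for some finite $\Delta>0$

$$\mathbf E\,\bigl(f_{2v}(x_0)-\inf f_{2v}\bigr)\le\Delta.\tag{2}$$

For example, if $f(x)\ge f(x_0)-c+\mu\|x-x_0\|^2/2$ with $\mu>0$, we may take $\Delta=c+2\mathbf E\|v\|^2/\mu$.

Fix positive integers $K$ and $m$, and put $\eta=(1-(1-1/K)^2)^{1/2}$, so that $\eta^2\ge1/K$. Given $v$, draw $J$ uniformly from $\{1,\dots,K\}$ and draw vectors $\xi_j$ with the law of $v$, independently of each other and of $v$. Define, going backward,

$$v_J=v,\qquad v_{j-1}=(1-1/K)\,v_j+\eta\,\xi_j\quad(j=J,\dots,1).$$

Starting at $x_0$, take $m$ steps for $f_{v_1}$, then $m$ steps for $f_{v_2}$, and so on. On reaching $f_{v_J}=f_v$, continue with it indefinitely. Call the resulting sequence $\{x_k\}$, and denote the decrease in the $j$th stage by

$$D_j=f_{v_j}(x_{(j-1)m})-f_{v_j}(x_{jm}).$$

The case $K=1$ is the ordinary method. Probabilities refer to $v$ and the auxiliary draws together.

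**Theorem 1.** *Assume (2), and let $0<p<1$. Then:*

*(a) $\mathbf E D_J\le e\Delta/K$ for all $K$ and $m$.*

*(b) Let $f$ have a uniformly continuous second derivative $f''$. Assume there are $s,\lambda_0>0$ such that*

$$\mathbf E[v,u]^2\ge s^2\quad\text{whenever }\|u\|=1\text{ and }[f''(x)u,u]\le\lambda_0\text{ for some }x.\tag{3}$$

*Put $\lambda=\min\{\lambda_0,\ 1/L,\ \sigma ps^2/(300\Delta)\}$. Choose $r>0$ so that $\|f''(x)-f''(y)\|\le\lambda/2$ when $\|x-y\|\le r$, and take*

$$K=\lceil(3s/(\lambda r))^2\rceil,\qquad m=\lceil L/(4\sigma\lambda)\rceil.$$

*With probability at least $1-p$ there is a point $z$ with $\nabla f(z)=v$ and $f''(z)\ge(\lambda/2)I$ such that*

$$\|x_{Km+k}-z\|\le r\exp(-\sigma^2\lambda k/L)\qquad(k\ge0).$$

*(c) Let $H=E_n$, let $v$ have covariance $s^2I$ with $s>0$, and let $f''$ have Lipschitz constant $M\ge1$. Then (b) applies with $\lambda=\min\{1/L,\ \sigma ps^2/(300\Delta)\}$ and $r=\lambda/(2M)$. On the event in (b), for every $\epsilon\in(0,1)$ we have $\|x_k-z\|\le\epsilon$ as soon as*

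$$k\ \ge\ \frac{L}{\sigma^2\lambda}\Bigl(1+\frac{36s^2M^2}{\lambda^4}+\log\frac1\epsilon\Bigr).$$

The proof compares two estimates. Moving the right-hand side raises the value of the functional very little on the average, so most stages can lower it only a little. But at a point where $f''$ is not safely positive, a random change in the right-hand side is likely to produce a large decrease.

**Proof.** (a) For fixed $J$ the vectors $v_0,\dots,v_J$ are centered and jointly Gaussian. The covariance of $v_i$ with $v_j$ is $(1-1/K)^{|i-j|}$ times that of $v$. The same is true of the forward sequence

$$v_j=(1-1/K)\,v_{j-1}+\eta\,\xi_j,\qquad v_0\text{ distributed as }v.$$

We may therefore run all $K$ stages along the forward sequence, select $J$ independently afterward, and put $v=v_J$. The point $X_j=x_{jm}$ is a function of $v_1,\dots,v_j$ alone. It grows at most linearly in these vectors, so the expectations below are finite.

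Normalize so that $x_0=0$ and $f(0)=0$. Put $h(w)=-\inf f_w$. This function is convex and nonnegative, and $\mathbf Eh(2v)\le\Delta$. By symmetry $h(0)\le\Delta$, and by convexity $\mathbf Eh(v)\le\Delta$. Hence the numbers $\Phi_j=\Delta+\mathbf Ef_{v_j}(X_j)$ are nonnegative, and $\Phi_0=\Delta$.

Since $\xi_j$ is centered and independent of $X_{j-1}$,

$$\mathbf Ef_{v_j}(X_{j-1})=\mathbf Ef_{v_{j-1}}(X_{j-1})+K^{-1}\,\mathbf E[v_{j-1},X_{j-1}].$$

Also $[w,x]=f_w(x)-f_{2w}(x)\le f_w(x)+h(2w)$, whence $\mathbf E[v_{j-1},X_{j-1}]\le\Phi_{j-1}$. Thus

$$\Phi_j+\mathbf ED_j\le(1+1/K)\,\Phi_{j-1}.$$

Divide by $(1+1/K)^j$ and sum. Since $D_j\ge0$, we get

$$\sum_{j=1}^K\mathbf ED_j\le e\Delta,\tag{4}$$

which proves (a).

(b) Put

$$b=\frac{s}{2\sqrt K},\qquad d=\frac{\sigma b^2}{8\lambda},$$

and note that $6b/\lambda\le r$. Fix a stage $j$ and write $F=f_{v_j}$. Let $y_0=X_{j-1},y_1,y_2,\dots$ be the ordinary method for $F$, with multipliers $\rho_i$ and gradients $g_i=\nabla F(y_i)$. Let $A=f''(y_0)$, and let $P$ be its spectral projection for $(-\infty,\lambda)$. We draw three consequences from the assumption $D_j<d$.

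*The gradient becomes small after a short journey.* Let $q$ be the first index with $\|g_q\|<b/2$, or $q=m$ if there is none before $m$. Put $\ell=\sum_{i<q}\|y_{i+1}-y_i\|$. By (1), $d>D_j\ge\sigma b\ell/2$, so $\ell<b/(4\lambda)$. If $q=m$, then (1) gives $\ell\ge m\sigma b/L\ge b/(4\lambda)$, a contradiction. Therefore

$$q<m,\qquad\|g_q\|<b/2,\qquad\ell<b/(4\lambda).\tag{5}$$

*We have $\|Pg_0\|<b$.* The first $q$ steps stay within distance $r$ of $y_0$. So for $i<q$,

$$\|g_{i+1}-(I-\rho_iA)g_i\|\le(\lambda/2)\|y_{i+1}-y_i\|.$$

On the range of $P$ we have $I-\rho_iA\ge(1-\rho_i\lambda)I\ge0$. It follows that

$$\|Pg_{i+1}\|\ge\|Pg_i\|-(3\lambda/2)\|y_{i+1}-y_i\|.$$

Summing and using (5), we find $\|Pg_0\|<b/2+3b/8<b$.

*If also $P=0$, then $\{y_i\}$ converges linearly.* Let $U$ be the closed ball of radius $5b/\lambda$ about $y_q$. It lies within distance $r$ of $y_0$, so $F''\ge(\lambda/2)I$ on $U$. For $y\in U$,

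$$F(y)-F(y_q)\ge-\frac b2\|y-y_q\|+\frac\lambda4\|y-y_q\|^2\ge-\frac{b^2}{4\lambda}.\tag{6}$$

Hence the set $N=\{y\in U:F(y)\le F(y_q)\}$ lies within $2b/\lambda$ of $y_q$. Being strongly convex on $U$, the functional $F$ attains its minimum there at a point $z\in N$. This point is interior to $U$, so $\nabla F(z)=0$.

No step leaves $N$. For if $y\in N$, then $\|\nabla F(y)\|\le b/2+2Lb/\lambda$, so that $y-\nabla F(y)/L\in U$. The value of $F$ at this point is at most $F(y_q)-\|\nabla F(y)\|^2/(2L)$. By (6) and $L\le1/\lambda$,

$$\|\nabla F(y)\|^2\le Lb^2/(2\lambda)\le(b/\lambda)^2.$$

A step from $y$ therefore has length at most $b/\lambda$. It ends in $U$, and hence in $N$.

On $U$, strong convexity gives

$$\frac\lambda4\|y-z\|^2\le F(y)-F(z)\le\frac{\|\nabla F(y)\|^2}{\lambda}.$$

By (1), each step from $y_q$ on multiplies $F-F(z)$ by at most $1-2\sigma^2\lambda/L$. With (6) we obtain

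$$\|y_i-z\|\le(b/\lambda)\exp\bigl(-\sigma^2\lambda(i-q)/L\bigr)\qquad(i\ge q).$$

Thus the conclusion of (b) holds whenever stage $J$ has $D_J<d$ and $P=0$.

It remains to estimate the probability of this event. Let $\mathcal A_j$ be the event that $P\ne0$ in stage $j$. It is determined by $v_0,\dots,v_{j-1}$. Condition on these vectors, suppose that $\mathcal A_j$ occurs, and take a unit vector $u$ in the range of $P$. By (3), the variable $[g_0,u]=[\nabla f(X_{j-1})-v_j,u]$ is normal with variance at least $\eta^2s^2\ge4b^2$. Whatever its mean, it lies in $(-b,b)$ with probability at most $1/\sqrt{2\pi}<1/2$. When it lies outside this interval we have $\|Pg_0\|\ge b$, and so $D_j\ge d$. Consequently

$$\Pr(\mathcal A_j)\le2\Pr(D_j\ge d).$$

By (4), the probability of failure is at most

$$\frac3K\sum_{j=1}^K\Pr(D_j\ge d)\le\frac{3e\Delta}{Kd}=\frac{96e\Delta\lambda}{\sigma s^2}<p.$$

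(c) Condition (3) holds with $\lambda_0=1$. Moreover $r\le1$, $K\le1+36s^2M^2/\lambda^4$ and $m\le L/(\sigma^2\lambda)$. Now apply (b). Q.E.D.

## Remarks

1. Part (c) is a polynomial bound in the sense of smoothed analysis [9]: $f$ is any function satisfying the hypotheses, and only a linear term is random. The dimension enters only through $\Delta$. The point $z$ is a local minimizer of the perturbed functional $f_v$, and nothing is claimed about minimizers of $f$ itself.

2. The genericity theorems of [4], [5] give nondegenerate critical points for most $v$, but do not bound the cost of finding one. The general methods of [6], [7] have bounds polynomial in $1/\epsilon$. They produce points with a small gradient and a nearly positive Hessian, which need not be close to any local minimizer. Without a perturbation, finding an approximate stationary point of a function with Lipschitz gradient is PLS-complete when $\epsilon$ is given in binary [8]. Cortild and Cartis [10] have studied the smoothed complexity of gradient descent on special classes, such as radially monotone functions.

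3. The order $s^2/\Delta$ of the curvature in (c) cannot be raised. For $f(x)=\mu x^2/2$ on $E_1$ and $x_0=0$, the left side of (2) is $2s^2/\mu$.

4. In proving (4), smoothness served only to make the expectations finite. The argument therefore applies to discrete descent. Let $f$ be any function on a set $X\subset\{0,1\}^n$, let each point of $X$ have a set of neighbors in $X$, and let $v$ have covariance $s^2I$. Take $x_0\in X$, take the infimum in (2) over $X$, and put $m=1$. Let a step move to the best among the present point and its neighbors. Then *$x_J$ is an exact local minimizer of $f_v$, except with probability at most $7(n+\Delta/s)/\sqrt K$.*

   To see this, use the forward sequence. If $j<K$ and $x_j$ has a neighbor $y$ which is better for $f_{v_j}$, then $D_{j+1}\ge\max\{0,[v_{j+1}-v_j,\,y-x_j]\}$. The conditional expectation of the right side is at least $s/\sqrt{2\pi K}-\|v_j\|_1/K$. Sum over $j$ and use (4) and $\mathbf E\|v_j\|_1\le ns$. The probability in question is at most $1/K+\sqrt{2\pi}\,(n+e\Delta/s)/\sqrt K$, which gives the bound.

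   For example, take any graph with $n$ edges and weights in $[-1,1]$, and add independent centered normal variables of variance $s^2\le1$ to the weights. With $X$ the set of cuts we may take $\Delta=3n$. A locally maximal cut is then found, with probability at least $1-p$, in $O(n^2/(s^2p^2))$ vertex moves. For local search with the weights held fixed, [13] gives a quasi-polynomial bound on general graphs and [14] a polynomial bound on complete graphs.

**Corollary.** *Let $Q=\nabla\varphi$ have a uniformly continuous derivative with $\|Q'\|\le\Lambda$, where $\Lambda>0$. Let $\varphi(0)=0$ and $\varphi(x)\le c+\kappa\|x\|^2/2$ with $\kappa<1$. Assume that $\|(I-\Pi)Q'(x)\|\le1/4$ for all $x$, where $\Pi$ is an orthogonal projection of finite rank $\nu\ge1$. (Such a $\Pi$ exists if $Q$ has relatively compact range.) Let $v$ be centered Gaussian with covariance $s_0^2\Pi$, $s_0>0$. Then Theorem 1(b) applies to $f(x)=\|x\|^2/2-\varphi(x)$ and $x_0=0$, with*

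$$L=1+\Lambda,\qquad\lambda_0=\frac14,\qquad s=\frac{s_0}{2\Lambda},\qquad\Delta=c+\frac{2\nu s_0^2}{1-\kappa}.$$

*Thus, with probability at least $1-p$, the iterates converge at the stated rate to a fixed point of $x\mapsto Q(x)+v$.*

**Proof.** The value of $\Delta$ comes from the example following (2). If $\|u\|=1$ and $[f''(x)u,u]\le1/4$, then

$$3/4\le[Q'(x)u,u]\le\Lambda\|\Pi u\|+1/4,$$

which gives (3).

Suppose that $Q$ has relatively compact range. Choose $h>0$ so that $Q'$ varies by at most $1/8$ over distances at most $h$. Choose $\Pi$ so that $\|(I-\Pi)Q(x)\|\le h/16$ for all $x$. Comparing $hQ'(x)u$ with $Q(x+hu)-Q(x)$ for unit vectors $u$ gives $\|(I-\Pi)Q'(x)\|\le1/4$. Q.E.D.

One may ask whether it was necessary to move the right-hand side. We show next that the ordinary method can be made to compute the binary digits of a component of $v$ and subtract them, one at a time, so that it undoes the perturbation.

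Choose smooth functions of one variable as follows.

- $\chi$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1/2,\infty)$.
- $\psi$ is even, equals $0$ on $[-1,1]$, and equals $t^2/2$ for $|t|\ge2$.
- $\tau$ is odd, has compact support, and equals $t$ on $[-1,1]$.
- $S$ is odd, equals $0$ on $[-2,2]$, and equals $1$ on $[3,\infty)$.
- $B\ge0$ is supported in $[-3,3]$, and $B'\ge4$ on $[-1,2]$.
- $W$ is even, equals $u^2$ on $[-1,1]$, and equals $u^2/2$ for $|u|\ge4$. Moreover $W'\le2$ on $[1,2]$, and $W'\le-2-\sup|B'|-\sup|S'|$ on $[2,3]$.

For $j\ge1$ put

$$t_j=\frac{j}{j+1},\quad\gamma_j=t_{j+1}-t_j,\quad\chi_j(t)=\chi\Bigl(\frac{t-t_j}{\gamma_j}\Bigr),\quad\delta_j=c_0j^{-3},\quad\beta_j=c_12^{-j}.$$

Note that $\gamma_j\ge1/(6j^2)$. The constant $c_0\in(0,1/2]$ is fixed below, and $c_1>0$ is then taken so small that $\beta_j\le\delta_j^2$ for all $j$. Let $1\le n\le\infty$. For a point $y=(t,z_1,z_2,\dots)$ of $E_{n+1}$, or of $\ell^2$ if $n=\infty$, write $u_j=z_j/\delta_j$ and

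$$G_n(y)=\psi(t)+\sum_{j\le n}\Bigl\{\delta_j^2\bigl(W(u_j)-\chi_j(t)B(u_j)-\chi_j(-t)B(-u_j)\bigr)+\beta_j\tau(t)S(u_j)\Bigr\}.$$

The following bounds are uniform in $n$. The function $G_n(y)-\|y\|^2/2$ and its $t$-derivative are bounded, and its $z_j$-derivative is $O(\delta_j)$. The second derivatives of the $j$th term with respect to $z_jz_j$, $tz_j$ and $tt$ are $O(1)$, $O(1/j)$ and $O(1/j^2)$ respectively. Hence $\nabla G_n$ has a Lipschitz constant $L_0\ge1$ independent of $n$. The third derivatives of the $j$th term are $O(j^3)$, so for finite $n$ the Lipschitz constant of $G_n''$ is $O(n^4)$.

**Lemma.** *Let $w=(a,w_1,w_2,\dots)$, where $|w_j|\le\delta_j$, $|a|<2\beta_1$, and $a$ is not an integer multiple of any $\beta_j$, $j\le n$. Define $a_1=a$ and $a_{j+1}=a_j-\beta_j\operatorname{sgn}a_j$. Let*

$$y_0=0,\qquad y_{k+1}=y_k-\rho_k(\nabla G_n(y_k)-w),\qquad0<\rho_k\le1/L_0,\qquad\sum\rho_k=\infty.$$

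*Then the sequence passes through consecutive finite phases, one for each $j\le n$, with these properties.*

*(i) In phase $j$, $\|\nabla G_n(y_k)-w\|\ge|a_j|$.*

*(ii) Phase $j$ ends at a point with $t\operatorname{sgn}a_j>1/4$.*

*(iii) If $j\ge2$ and $a_{j-1}a_j<0$, then phase $j$ has at least $1/(4\beta_j)$ steps.*

**Proof.** By induction $0<|a_j|<2\beta_j$. A step replaces $u_j$ by $u_j+\rho_kU_j$, where

$$U_j=-W'(u_j)+\chi_j(t)B'(u_j)-\chi_j(-t)B'(-u_j)-\beta_j\delta_j^{-2}\tau(t)S'(u_j)+w_j/\delta_j.$$

Since $\rho_k\le1/L_0$, the new value is a nondecreasing function of the old one for fixed $t$. For $|t|\le1$ we therefore have the following facts, together with their mirror images.

- If $t\ge-t_j$, then $U_j>0$ at $u_j=-1$, so the inequality $u_j\ge-1$ persists.
- $U_j\ge1$ for $2\le u_j\le3$, so the inequalities $u_j\ge2$ and $u_j\ge3$ persist.
- If $t\ge t_j+\gamma_j/2$, then $U_j\ge1$ for $-1\le u_j\le3$.

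Say that a point is in *state $j$* if $|t|\le t_j$, if $u_i\operatorname{sgn}a_i\ge3$ for $i<j$, and if $|u_i|\le1$ for $i\ge j$. The origin is in state $1$. Start in state $j$, and assume by symmetry that $a_j>0$. Phase $j$ consists of the steps taken while $u_j<3$.

As long as $-t_j\le t\le t_{j+1}$, the conditions on $u_i$ for $i\ne j$ persist, and $u_j\ge-1$. Each step then adds $\rho_kT$ to $t$, where

$$T=a_j+\delta_j^2\chi_j'(t)B(u_j)-\beta_jS(u_j).$$

Here $|T|\le C\delta_j^2/\gamma_j$, with $C$ depending only on $\chi$, $B$ and $S$. Fix $c_0$ so that this bound is at most $\gamma_j/24$ for all $j$.

While $u_j\le2$ we have $T\ge a_j>0$. So there is a first moment at which either $t\ge t_j+\gamma_j/2$ or $u_j>2$. At that moment

$$t_j<t\le t_j+\gamma_j/2+\gamma_j/24,$$

because $t$ has been increasing and $u_j$ cannot pass $1$ before $t$ passes $t_j$. From then on $U_j\ge1$ until $u_j\ge3$. The remaining multipliers of the phase therefore sum to at most $5$, and $t$ changes by at most $5\gamma_j/24$. Thus $t$ never leaves the assumed interval, and the phase ends in state $j+1$ with $t>t_j-\gamma_j/4>1/4$. This gives (ii).

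During the phase either $T\ge a_j$, or $\delta_jU_j\ge\delta_j\ge2\beta_j>a_j$. This gives (i). Finally, if $a_{j-1}<0$, the phase starts with $t<-1/4$ and crosses $[-1/4,1/4]$ with $T=a_j<2\beta_j$. This gives (iii). Q.E.D.

We shall also use the following observation. If $l<j$ and $a_l,\dots,a_j$ all have the same sign, then $2\beta_l-2\beta_j<|a_l|<2\beta_l$. Since $a-a_l$ is a multiple of $2\beta_l$, it follows in that case that

$$\operatorname{dist}(a,\,2\beta_l\mathbb Z)<2\beta_j.\tag{7}$$

**Theorem 2 (The Ordinary Method).** *There is a constant $C$ with the following property. Let $H=E_{n+1}$ and $x_0=0$, and let $v$ be centered Gaussian with covariance $s^2I$, $s=n^{-4}$. There is an infinitely differentiable $f$ satisfying the hypotheses of Theorem 1(c) with $L=1$, $M=Cn^4$ and $\Delta=C$ such that, with probability tending to $1$ as $n\to\infty$, the ordinary method for $f_v$ has*

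$$\|\nabla f_v(x_k)\|\ge\frac{2^{-n}}{Cn}\qquad\text{for all }k\le\frac{2^n}{Cn}.$$

For the same $f$, Theorem 1(c) with $p=1/n$ surpasses this accuracy in a number of steps polynomial in $n$.

**Proof.** Take $f=G_n/L_0$. The bounds on $L$, $M$ and $\Delta$ follow from those on $G_n$. The ordinary method for $f_v$ is a sequence as in the Lemma, with $w=L_0v$.

Put $l=n-\lceil\log_2n\rceil$. With probability tending to $1$,

$$|a|<2\beta_1,\qquad|w_j|\le\delta_j\ \ (j\le n),$$
$$\operatorname{dist}(a,\beta_n\mathbb Z)\ge\beta_n/n,\qquad\operatorname{dist}(a,2\beta_l\mathbb Z)\ge2\beta_n.$$

The first two conditions follow from the Gaussian tail bound, since $\delta_j\ge c_0ns$. The density of $a$ is unimodal and is $O(n^4)$, so each of the last two fails with probability at most $2/n+O(n^42^{-n})$.

Since $a-a_j$ is a multiple of $\beta_n$, we have $|a_j|\ge\beta_n/n$ for all $j\le n$. By (i), the gradient of $f_v$ has norm at least $\beta_n/(nL_0)$ throughout the $n$ phases. By (7), the sign of $a_j$ changes at some $j$ with $l<j\le n$. By (iii), that phase has at least $1/(4\beta_l)\ge2^n/(8c_1n)$ steps. Q.E.D.

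We return, finally, to first derivatives only, as in [1]. Let $\nabla f=c(I-Q)$, where $0<c\le1$ and $Q$ has relatively compact range. Each iterate of the ordinary method is a convex combination of its predecessor $x$ and $Q(x)+v/c$. The sequence therefore lies in a compact set, and by (1) its cluster points solve $\nabla f(x)=v$. If $Q$ is continuously differentiable, Smale's theorem [4] shows that there are finitely many solutions for a residual set of $v$, and for these $v$ the method converges. If $Q$ is only Lipschitz continuous, no way of choosing $v$ at random ensures convergence.

**Theorem 3.** *Let $H$ be infinite dimensional and let $v$ have any Borel probability distribution on $H$. There is a functional $f$, with $L=1$ and $\nabla f=(I-Q)/L_0$, where $Q$ is Lipschitz continuous and has relatively compact range, such that almost surely the ordinary method for $f_v$ started at $0$ does not converge, even weakly.*

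**Proof.** Along any orthonormal sequence the coefficients of $v$ tend to $0$, and hence tend to $0$ in probability. We can therefore select orthonormal vectors $e_{ij}$ ($i\ge1$, $j\ge0$) so that, for each $i$, the event

$$2^iL_0\,|[v,e_{i0}]|<\beta_1,\qquad2^iL_0\,|[v,e_{ij}]|\le\delta_j\ \text{ for all }j\ge1\tag{8}$$

has probability at least $1-2^{-i}$. Choose $h_i\in[0,\beta_1]$ so that almost surely $2^iL_0[v,e_{i0}]-h_i$ is not a multiple of any $\beta_j$. Only countably many values of $h_i$ are excluded.

For $x\in H$ let $x^i=([x,e_{ij}])_{j\ge0}\in\ell^2$, and let $x'$ be the component of $x$ orthogonal to all the $e_{ij}$. Define

$$L_0f(x)=\tfrac12\|x'\|^2+\sum_{i\ge1}\Bigl(4^{-i}G_\infty(2^ix^i)+2^{-i}h_i[x,e_{i0}]\Bigr).$$

Then $\nabla f$ has Lipschitz constant $1$. The values of $Q=I-L_0\nabla f$ lie in the closed span of the $e_{ij}$. Their coordinates are $O(2^{-i})$ for $j=0$ and $O(2^{-i}\delta_j)$ for $j\ge1$. So $Q$ has relatively compact range.

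Almost surely (8) holds for some $i$. For this $i$ the points $y_k=2^ix_k^i$ satisfy the Lemma with $n=\infty$ and $w=2^iL_0v^i-(h_i,0,0,\dots)$. If the signs of the $a_j$ were eventually constant, (7) would make $a$ a multiple of some $\beta_l$, which we have excluded. Hence both signs occur infinitely often. By (ii), $2^i[x_k,e_{i0}]$ is infinitely often greater than $1/4$ and infinitely often less than $-1/4$. Q.E.D.

Theorem 3 concerns the ordinary method only. We do not know whether, in $E_n$ and with only a Lipschitz gradient, some other method drives $\|\nabla f_v\|$ below $\epsilon$ with a bound polynomial in $n$, $L$, $\Delta$, $1/s$, $1/p$ and $\log(1/\epsilon)$.

## ACKNOWLEDGEMENT

The step rule and the setting of the Corollary are Goldstein's [1], and he attributes the criterion of finitely many zeros to Ostrowski. Two other ideas have precedents. Continuation through a family of random problems is used in the smoothed analysis of complex polynomial systems [11]. Devroye, Lugosi and Neu [12] exploit, in online prediction, the fact that a global minimizer seldom changes under a random-walk perturbation.
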